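# Short proofs of the grouping effect and stability of the $l_{1-2}$ models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the results of Shen, Guo and Hu on sparse recovery with correlated columns. For standardized matrices of full row rank, we first prove the grouping effect of the $l_{1-2}$ models for nonzero coefficients of the same sign. In the constrained model, one observation replaces the computation of the Lagrange multiplier and removes one of the two terms of the known bound. For the same matrices, we then treat the $l_{1+2}$ model for arbitrary signs, without case analysis. Finally, for Gaussian matrices with positive definite covariance and bounded noise, we prove stable recovery without block decomposition, under a sample size condition weaker by a factor of 72.

*MR Subject Classification:* 90C26, 94A12, 62J07.

*Keywords:* grouping effect, $l_{1-2}$ minimization, linearized Bregman, robust width, compressed sensing.

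## §1 Introduction

A signal with few significant entries can often be reconstructed from far fewer measurements than its length. The data in such a problem are
$$y=X\beta^*+z, \tag{1.1}$$
where $\beta^*\in\mathbb R^p$ is unknown, $z$ is noise, and $X\in\mathbb R^{n\times p}$ has rank $n<p$. When the columns of $X$ are strongly correlated, the difference of the $l_1$ and $l_2$ norms performs well numerically as a penalty [8, 13]. For $\lambda>0$, it gives the unconstrained model
$$\min_{\beta\in\mathbb R^p}\ \lambda(\|\beta\|_1-\|\beta\|_2)+\tfrac12\|y-X\beta\|_2^2 \tag{1.2}$$
and the constrained model
$$\min_{\beta\in\mathbb R^p}\ \lambda(\|\beta\|_1-\|\beta\|_2)\quad\text{subject to}\quad X\beta=y. \tag{1.3}$$

A model has the *grouping effect* if nearby columns receive nearby coefficients. Call $X$ *standardized* if its columns $x_1,\dots,x_p$ are unit vectors. For a pair of such columns, put $\rho=\langle x_i,x_j\rangle$, so that $\|x_i-x_j\|_2=\sqrt{2(1-\rho)}$. Let $\sigma=\|(XX^{\mathsf T})^{-1}\|_2^{-1/2}$ be the smallest singular value of $X$. Then
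$$\sigma\|\omega\|_2\le\|X^{\mathsf T}\omega\|_2\quad\text{for all }\omega\in\mathbb R^n. \tag{1.4}$$
We write $\operatorname{sgn}$ for the set-valued sign, applied entrywise, with $\operatorname{sgn}(0)=[-1,1]$.

Zou and Hastie [16] established the grouping effect of the elastic net for coefficients of the same sign, and Zhou [14] removed the sign condition. Shen, Guo and Hu [11] obtained their main results, the grouping bounds for (1.2) and (1.3), under that condition. They also proved a bound for the $l_{1+2}$ model with arbitrary signs, and a stability theorem for correlated Gaussian matrices. Recent recovery bounds for (1.2) under a restricted eigenvalue condition can be found in [6].

Our Theorems 1, 2, 3 and 5 imply Theorems 1, 2, 5 and 7 of [11], respectively, and use no result of that paper. We know of no earlier proofs of these four statements besides those in [11]. The first was already short, and there our saving is slight. The other three become simpler as follows.

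- For (1.3), the proof in [11] solves for the multiplier $\omega$ and estimates two matrix expressions. We only need that the entries of $X^{\mathsf T}\omega$ lie in $[-\lambda,\lambda]$.
- For the $l_{1+2}$ model, monotonicity of the sign replaces a perturbation lemma and four cases.
- For stability, we apply one lower bound to the whole error vector. This replaces the sparse approximation property [12], the decomposition into blocks, and the block inequality of [13].

The tools themselves are standard, and we indicate their sources where they are used.

Section 2 treats the two $l_{1-2}$ models, Section 3 the $l_{1+2}$ model, and Section 4 stable recovery.

## §2 The grouping effect

Moving a small amount between two coefficients of the same sign leaves the $l_1$ norm unchanged. Such transfers are also used by Figueiredo and Nowak [3] for ordered weighted $l_1$ penalties. For (1.2), they reduce the problem to one derivative.

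**Theorem 1.** *Let $X$ be standardized and let $\hat\beta$ be a local minimizer of (1.2). If $\hat\beta_i\hat\beta_j>0$, then*
$$|\hat\beta_i-\hat\beta_j|\le\frac{\sqrt{2(1-\rho)}}{\lambda}\,\|y-X\hat\beta\|_2\,\|\hat\beta\|_2. \tag{2.1}$$

*Proof.* Let $e_k$ be the $k$-th coordinate vector. Along $\hat\beta+t(e_i-e_j)$, for small $|t|$, the $l_1$ norm is constant and the other terms of (1.2) are differentiable. The derivative at $t=0$ vanishes, so
$$\lambda\,\frac{\hat\beta_i-\hat\beta_j}{\|\hat\beta\|_2}=-\langle x_i-x_j,\,y-X\hat\beta\rangle .$$
The Cauchy–Schwarz inequality gives (2.1). □

The condition $\hat\beta_i\hat\beta_j>0$ cannot be deleted, as noted in [11]. The following example can be checked by hand.

**Example 1.** Take
$$X=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix},\qquad \hat\beta=(1,0,0)^{\mathsf T}.$$
The objectives in (1.2) and (1.3) are nonnegative and vanish at the feasible point $\hat\beta$, so $\hat\beta$ solves both problems. The first two columns have $\rho=1$, but $|\hat\beta_1-\hat\beta_2|=1$.

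We turn to (1.3). As in [8, 11], a vector $\hat\beta\neq0$ is a *stationary point* if $X\hat\beta=y$ and
$$X^{\mathsf T}\omega=\lambda\Big(g-\frac{\hat\beta}{\|\hat\beta\|_2}\Big)\quad\text{for some }\omega\in\mathbb R^n,\ g\in\operatorname{sgn}(\hat\beta). \tag{2.2}$$
The two vectors in parentheses partly cancel, so it pays to estimate them together.

**Theorem 2.** *Let $X$ be standardized and of full row rank, and let $\hat\beta$ satisfy (2.2). If $\hat\beta_i\hat\beta_j>0$, then*
$$|\hat\beta_i-\hat\beta_j|\le\sqrt{2(1-\rho)}\;\frac{\sqrt p}{\sigma}\,\|\hat\beta\|_2. \tag{2.3}$$

*Proof.* For each $k$, the numbers $g_k$ and $\hat\beta_k/\|\hat\beta\|_2$ lie in $[-1,1]$ and do not have opposite signs. Their difference therefore lies in $[-1,1]$, and (2.2) gives $\|X^{\mathsf T}\omega\|_2\le\lambda\sqrt p$. Since $g_i=g_j$, it follows from (2.2) and (1.4) that
$$\lambda\,\frac{|\hat\beta_i-\hat\beta_j|}{\|\hat\beta\|_2}=|\langle x_i-x_j,\omega\rangle|\le\sqrt{2(1-\rho)}\;\frac{\lambda\sqrt p}{\sigma}.\qquad\square$$

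The bound in [11, Theorem 2] is the right side of (2.3) plus $\sqrt{2(1-\rho)}\,\|y\|_2/\sigma^2$. Thus that term is unnecessary, and so is the hypothesis $X\hat\beta=y$. Boundedness of the subgradients of the penalty is a familiar fact. To our recollection, it is used in [13] to control the residual of the unconstrained model.

## §3 Linearized Bregman Iteration

The linearized Bregman iteration [2] leads to the $l_{1+2}$ model
$$\min_{\beta\in\mathbb R^p}\ \lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\quad\text{subject to}\quad X\beta=y, \tag{3.1}$$
with $\lambda_1,\lambda_2>0$. The bound below is due to Cai, Osher and Shen for coefficients of the same sign (see [11, Theorem 3]), and to [11, Theorem 5] in general. The first step of our proof amounts to two known facts: the solution is a scaled soft thresholding of $X^{\mathsf T}\omega$ (see [7, Section 2]), and soft thresholding is 1-Lipschitz.

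**Theorem 3.** *Let $X$ be standardized and of full row rank, and let $\hat\beta$ solve (3.1). Then, for all $i$ and $j$,*
$$|\hat\beta_i-\hat\beta_j|\le\frac{\sqrt{2(1-\rho)}}{2\lambda_2}\Big(\frac{\lambda_1\sqrt p}{\sigma}+\frac{2\lambda_2\|y\|_2}{\sigma^2}\Big). \tag{3.2}$$

*Proof.* The objective is finite and convex and the constraint is affine. Hence there are $\omega\in\mathbb R^n$ and $g\in\operatorname{sgn}(\hat\beta)$ with
$$X^{\mathsf T}\omega=\lambda_1g+2\lambda_2\hat\beta. \tag{3.3}$$
The sign is monotone, so $(g_i-g_j)(\hat\beta_i-\hat\beta_j)\ge0$. Therefore
$$2\lambda_2|\hat\beta_i-\hat\beta_j|\le\big|\lambda_1(g_i-g_j)+2\lambda_2(\hat\beta_i-\hat\beta_j)\big|=|\langle x_i-x_j,\omega\rangle|\le\sqrt{2(1-\rho)}\,\|\omega\|_2 .$$
Take the inner product of (3.3) with $X^{\mathsf T}\omega$. By $X\hat\beta=y$ and (1.4),
$$\|X^{\mathsf T}\omega\|_2^2=\lambda_1\langle g,X^{\mathsf T}\omega\rangle+2\lambda_2\langle y,\omega\rangle\le\Big(\lambda_1\sqrt p+\frac{2\lambda_2\|y\|_2}{\sigma}\Big)\|X^{\mathsf T}\omega\|_2 .$$
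Thus $\sigma\|\omega\|_2\le\|X^{\mathsf T}\omega\|_2\le\lambda_1\sqrt p+2\lambda_2\|y\|_2/\sigma$, and (3.2) follows. □

## §4 Robust Width Property

In this section the rows of $\sqrt n\,X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Let $\rho_1^2$ be the smallest eigenvalue of $\Sigma$ and $\rho_2^2$ its largest diagonal entry. As in [9, 11], put $\kappa_1=\rho_1/4$ and $\kappa_2=9\rho_2$. Fix an integer $1\le s\le p$.

We need a lower bound for $\|Xh\|_2$ only when $\|h\|_1/\|h\|_2$ is small. Cahill and Mixon [1] call such a bound a *robust width property*. To obtain it we use two textbook facts, in which $\xi$ denotes a standard Gaussian vector in $\mathbb R^p$.

The first is Gordon's theorem ([5]; see [4, Theorem 9.21]). Let $G$ be an $n\times p$ matrix of independent standard Gaussians, let $U$ be a nonempty subset of the unit sphere, and put $w(U)=\mathbb E\sup_{u\in U}\langle\xi,u\rangle$. For $t>0$, with probability at least $1-e^{-t^2/2}$,
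$$\inf_{u\in U}\|Gu\|_2\ge\frac{n}{\sqrt{n+1}}-w(U)-t. \tag{4.1}$$
The second is the Gaussian maximal inequality $\mathbb E\|\Sigma^{1/2}\xi\|_\infty\le\rho_2\sqrt{2\log(2p)}$. Its right side is at most $2\rho_2\sqrt{\log p}$, since $p\ge2$.

The next computation follows the Gaussian width method of [9, 10].

**Lemma 4.** *Suppose that*
$$n\ge(\kappa_2/\kappa_1)^2\,s\log p. \tag{4.2}$$
*Then, with probability at least $1-e^{-n/50}$,*
$$\|Xh\|_2\ge\kappa_1\|h\|_2\quad\text{whenever}\quad\|h\|_1\le4\sqrt s\,\|h\|_2. \tag{4.3}$$

*Proof.* Write $X=G\Sigma^{1/2}/\sqrt n$. Let $U$ consist of the unit vectors $\Sigma^{1/2}h$ with $\|h\|_1\le4\sqrt s\|h\|_2$. Each such $h$ has $\|h\|_2\le1/\rho_1$, and hence $\|h\|_1\le4\sqrt s/\rho_1$. By (4.2),
$$w(U)\le\frac{4\sqrt s}{\rho_1}\,\mathbb E\|\Sigma^{1/2}\xi\|_\infty\le\frac{8\rho_2}{\rho_1}\sqrt{s\log p}\le\frac29\sqrt n .$$
For $t=\sqrt n/5$, the right side of (4.1) is at least $\big(\frac1{\sqrt2}-\frac29-\frac15\big)\sqrt n>\sqrt n/4$. By homogeneity, $\|Xh\|_2\ge\|\Sigma^{1/2}h\|_2/4\ge\kappa_1\|h\|_2$ for every $h$ in (4.3). □

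Let $\beta_s^*$ be a best $s$-sparse approximation of $\beta^*$. The following proof adapts the argument used for $l_1$ minimization in [1, Theorem 3] and [15, Theorem 2]. The nonconvex part of the penalty costs only one extra term $\|h\|_2$.

**Theorem 5.** *Assume (4.2). With probability at least $1-e^{-n/50}$, the following holds for all $\beta^*$ and $z$ in (1.1) with $\|z\|_2\le\varepsilon$. Every solution $\hat\beta$ of*
$$\min_{\beta\in\mathbb R^p}\ \|\beta\|_1-\|\beta\|_2\quad\text{subject to}\quad\|X\beta-y\|_2\le\varepsilon$$
*satisfies*
$$\|\hat\beta-\beta^*\|_2\le\max\Big\{\frac{2\varepsilon}{\kappa_1},\ \frac{2\|\beta^*-\beta_s^*\|_1}{\sqrt s}\Big\}. \tag{4.4}$$

*Proof.* Work on the event (4.3). Put $h=\hat\beta-\beta^*$ and $\tau=\|\beta^*-\beta^*_s\|_1$. Let $S$ be the set of $s$ indices kept in $\beta^*_s$, and let $h_S$ be the restriction of $h$ to $S$. The difference $|\hat\beta_k|-|\beta_k^*|$ is at least $-|h_k|$ for $k\in S$, and at least $|h_k|-2|\beta^*_k|$ for $k\notin S$. Summing over $k$, and using the optimality of $\hat\beta$ against the feasible point $\beta^*$, we get
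$$\|h\|_1-2\|h_S\|_1-2\tau\le\|\hat\beta\|_1-\|\beta^*\|_1\le\|\hat\beta\|_2-\|\beta^*\|_2\le\|h\|_2 .$$
If $\sqrt s\|h\|_2\le2\tau$, then (4.4) holds. Otherwise, since $\|h_S\|_1\le\sqrt s\|h\|_2$,
$$\|h\|_1\le(3\sqrt s+1)\|h\|_2\le4\sqrt s\,\|h\|_2 .$$
Now (4.3) and the feasibility of $\hat\beta$ and $\beta^*$ give $\kappa_1\|h\|_2\le\|Xh\|_2\le2\varepsilon$. □

**Remark 1.** We check that Theorem 5 implies [11, Theorem 7]. That theorem assumes $s\ge2$ and $n>72(\kappa_2/\kappa_1)^2s\log p$. With probability at least $1-c_3e^{-c_4n}$, for unspecified positive constants $c_3$ and $c_4$, it bounds the error by $C_5\varepsilon+C_6\|\beta^*-\beta^*_s\|_1/\sqrt s$. Its constants can be written as
$$C_5=\frac{2m\,c_1}{1-c_2b},\qquad C_6=m+\frac{m^2c_2}{\sqrt2\,(1-c_2b)},$$
where
$$m=\frac{2\sqrt s}{\sqrt s-1},\quad b=1+\frac{\sqrt2}{\sqrt s-1},\quad c_1=\frac1{\kappa_1(1-\theta)},\quad c_2=\frac\theta{1-\theta},\quad\theta=\frac{\kappa_2}{\kappa_1}\sqrt{\frac{2s\log p}{n}} .$$
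Its hypotheses give $\theta<1/6$, $c_2<1/5$ and $b<5$, so $0<1-c_2b<1$. Also $m>2$ and $c_1>1/\kappa_1$. Hence $C_5>4/\kappa_1$ and $C_6>2$, and the bound follows from (4.4) with $c_3=1$ and $c_4=1/50$.

**Remark 2.** The probabilistic input of [11] is the inequality of [9, Theorem 1],
$$\|Xh\|_2\ge\kappa_1\|h\|_2-\kappa_2\sqrt{\frac{\log p}{n}}\,\|h\|_1\quad\text{for all }h\in\mathbb R^p.$$
If one grants it, Lemma 4 can be skipped. For $n>72(\kappa_2/\kappa_1)^2s\log p$ it gives (4.3) with $\kappa_1/2$ in place of $\kappa_1$, because $4/\sqrt{72}<1/2$. The proof of Theorem 5 then gives (4.4) with $4\varepsilon/\kappa_1$ as its first entry. By Remark 1, this still implies the bound of [11], with the same probability as there.

## References

[1] J Cahill, D G Mixon. *Robust width: A characterization of uniformly stable and robust compressed sensing*, arXiv:1408.4409, 2014.

[2] J F Cai, S Osher, Z W Shen. *Linearized Bregman iterations for compressed sensing*, Mathematics of Computation, 2009, 78(267): 1515-1536.

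[3] M A T Figueiredo, R D Nowak. *Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization*, arXiv:1409.4005, 2014.

[4] S Foucart, H Rauhut. *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] Y Gordon. *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Mathematics, 1988, 1317: 84-106.

[6] Y Hu, H Wang, X Yang. *$\ell_{1-2}$ regularization for sparse optimization: consistency and global convergence*, arXiv:2603.02682, 2026.

[7] M J Lai, W Yin. *Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm*, arXiv:1201.4615, 2012.

[8] Y Lou, P Yin, Q He, J Xin. *Computing sparse representation in a highly coherent dictionary based on difference of $L_1$ and $L_2$*, Journal of Scientific Computing, 2015, 64(1): 178-196.

[9] G Raskutti, M J Wainwright, B Yu. *Restricted eigenvalue properties for correlated Gaussian designs*, Journal of Machine Learning Research, 2010, 11: 2241-2259.

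[10] M Rudelson, R Vershynin. *On sparse reconstruction from Fourier and Gaussian measurements*, Communications on Pure and Applied Mathematics, 2008, 61(8): 1025-1045.

[11] Y Shen, W L Guo, R F Hu. *On the grouping effect of the $l_{1-2}$ models*, Applied Mathematics-A Journal of Chinese Universities, 2022, 37(3): 422-434.

[12] Y Shen, B Han, E Braverman. *Stability of the elastic net estimator*, Journal of Complexity, 2016, 32(1): 20-39.

[13] P Yin, Y Lou, Q He, J Xin. *Minimization of $\ell_{1-2}$ for compressed sensing*, SIAM Journal on Scientific Computing, 2015, 37(1): A536-A563.

[14] D X Zhou. *On grouping effect of elastic net*, Statistics & Probability Letters, 2013, 83(9): 2108-2112.

[15] Z Zhou, J Yu. *Sparse recovery based on $q$-ratio constrained minimal singular values*, arXiv:1801.06358, 2018.

[16] H Zou, T Hastie. *Regularization and variable selection via the elastic net*, Journal of the Royal Statistical Society, Series B, 2005, 67(2): 301-320.
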